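\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gp}{\operatorname{gp}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sqf}[1]{\|#1\|_{\mathrm{sf}}}

\begin{document}

\title[The relative error of the geometric programming bound]
{The relative error of the geometric programming bound on a product of hyperellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Sums of Squares, Geometric Programming, Hadamard Matrices}
\subjclass[2020]{Primary 90C23 Secondary 14P99, 90C22}

\begin{abstract}
Let $f$ be a real polynomial in $n$ variables of degree at most $d$, $d$ even. Ghasemi and Marshall enclose the range of $f$ on a product of hyperellipsoids in an interval computed by geometric programming. They tabulate, for small random examples, the ratio $R$ of its length to the length of the interval computed by semidefinite programming. This paper asks how large $R$ can be. For $\log n\ll d\ll n$ the answer is $((1+o(1))en/d)^{d/2}$, which is the square root of the number of monomials, up to a factor $e^{o(d)}$. For fixed $d$ the answer lies between constant multiples of $n^{d/2-d/(d+2)}$ and $n^{d/2-1/2}$; the exact exponent is left open when $d\ge4$. The usual eigenvalue certificates cannot exhibit a ratio above $n^{d/4}$. The examples are traces of products of Hadamard matrices and sparse matrices of variables, and their certificates come from a sum of squares form of H\"older's inequality for traces.
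\end{abstract}

\maketitle

\section{Introduction}

Fix an even integer $d=2k\ge2$ and a partition $I_1,\dots,I_m$ of $\{1,\dots,n\}$. Put $g_j:=1-\sum_{i\in I_j}x_i^d$, $\g:=(g_1,\dots,g_m)$ and
\[
K:=\{\x\in\mathbb{R}^n : g_j(\x)\ge0,\ j=1,\dots,m\}.
\]
Thus $K$ is a hyperellipsoid if $m=1$ and a hypercube if $m=n$. Let $f\in\mathbb{R}[\x]$ be nonconstant, of degree at most $d$. For $\ell\ge d$, Lasserre's lower bound $f^{(\ell)}_{\sos,\g}$ for $f$ on $K$ \cite{las} is the supremum of the numbers $r$ such that $f-r=\sum_{j=0}^m\sigma_jg_j$, where $g_0:=1$, the $\sigma_j$ are sums of squares and $\deg(\sigma_jg_j)\le\ell$. Ghasemi and Marshall \cite{gm}, extending \cite{glm} and \cite{gm0}, define a lower bound $s(f,\g)\le f^{(d)}_{\sos,\g}$ which requires only a geometric program. To compare the two they introduce, in \cite[Remark 4.3 (10)]{gm}, the \emph{relative error}
\begin{equation}\label{R}
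R(f,\g):=\frac{-s(-f,\g)-s(f,\g)}{-(-f)^{(d)}_{\sos,\g}-f^{(d)}_{\sos,\g}}\ \ge\ 1.
\end{equation}
The average values recorded in \cite[Table 3]{gm}, for random polynomials in at most $10$ variables, lie between $1$ and $12$.

How much can one lose by solving the geometric program instead of the semidefinite program? That is, how large is
\[
\RR(\g):=\sup\{R(f,\g): 1\le\deg f\le d\}\,?
\]

We know of no earlier study of this number, but two estimates can be read off from the literature. If the denominator in (\ref{R}) is replaced by $\max_Kf-\min_Kf$, one obtains essentially a Sidon constant. For fixed $d$ its order is $n^{(d-1)/2}$, by the work of Bohnenblust and Hille \cite{bh}; see \cite{dfoos} for the dependence on $d$. This bounds $\RR(\g)$ from above. To bound $\RR(\g)$ from below one needs more than a polynomial with large coefficients and small values: the smallness has to be provable by sums of squares of degree $d$. The standard proof, by the eigenvalues of a Gram matrix, yields a ratio of at most $n^{d/4}$; see Remark \ref{remarks} (1). For random forms on the sphere, Bhattiprolu, Guruswami and Lee \cite{bgl} show that sums of squares of degree $d$ do essentially no better than eigenvalues. One might therefore expect the answer to be about $n^{d/4}$. For qualitative comparisons of sums of squares with binomial squares and circuit polynomials see \cite{kw}.

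Our purpose is to show that the answer is nearly the square of this. Theorem \ref{fixed} gives
\begin{equation}\label{main}
c_d\,n^{\frac d2-\frac d{d+2}}\ \le\ \RR(\g)\ \le\ C_d\,n^{\frac d2-\frac12},
\end{equation}
with positive constants depending only on $d$. The exponents agree when $d=2$ and always differ by less than $\frac12$. We do not determine the exact exponent for fixed $d\ge4$; Remark \ref{remarks} (5) indicates why this may be difficult. For large $d$ we obtain the asymptotics, including the constant. Theorem \ref{large} gives
\[
\RR(\g)^{1/d}\sim\sqrt{en/d}\qquad\text{if } d/\log n\to\infty \text{ and } d/n\to0 .
\]

The method is as follows. Bohnenblust and Hille multiply diagonal matrices of variables alternately with Fourier matrices; see \cite{pr} for the real version, with Hadamard matrices. Their estimate uses $|x_i|\le1$ at each step. This is not available in degree $d$, where the multipliers of the $g_j$ are constants. We close their chain into a trace and use H\"older's inequality for traces, which has a sum of squares proof in degree exactly $d$ (Theorem \ref{holder}). We then replace the diagonal matrices by matrices supported on a graph with few closed walks. This fits more variables into matrices of the same size.

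See Example \ref{example} for the simplest instance. Section 6 shows that $\RR(\g)$ is independent of the partition up to a factor of $16$, that adding polynomially many redundant inequalities to $\g$ affects the lower estimate in (\ref{main}) only logarithmically, and that the upper estimate becomes sharp on the hypercube if sums of squares of degree $2d-2$ are allowed.

\section{The geometric programming bound}

We begin with the definitions from \cite{gm}. Let $f=\sum f_\alpha\x^\alpha$ have degree at most $d$. Write $f_{d,i}$ for the coefficient of $x_i^d$. Write $\Delta(f)$ for the set of $\alpha$ such that $\x^\alpha\notin\{1,x_1^d,\dots,x_n^d\}$ and $f_\alpha\x^\alpha$ is not a square. For $\alpha\in\Delta(f)$ take unknowns $z_{\alpha,i}\ge0$, vanishing exactly when $\alpha_i=0$, and put
\[
Q_\alpha:=\Big(\frac{f_\alpha}d\Big)^d\prod_{\alpha_i>0}\Big(\frac{\alpha_i}{z_{\alpha,i}}\Big)^{\alpha_i}.
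\]
Then $f_{\gp}:=f(0)-\rho$, where $\rho\in[0,\infty]$ is the optimal value of
\begin{equation}\label{gp}
\left\{\begin{array}{lll}
\text{Minimize}&\sum_{\alpha\in\Delta(f),\,|\alpha|<d}\,(d-|\alpha|)\,Q_\alpha^{1/(d-|\alpha|)}&\\[2pt]
\text{s.t.}&\sum_{\alpha\in\Delta(f)}z_{\alpha,i}\le f_{d,i},&i=1,\dots,n,\\[2pt]
&Q_\alpha=1,&\alpha\in\Delta(f),\ |\alpha|=d.
\end{array}\right.
\end{equation}
If $f_{\gp}$ is finite, $f-f_{\gp}$ is a sum of binomial squares \cite[Theorem 2.1]{gm}. For any tuple $\mathbf h$ of polynomials of degree at most $d$ one defines
\[
s(f,\mathbf h):=\sup\big\{\big(f-\textstyle\sum_j\lambda_jh_j\big)_{\gp}:\lambda_j\ge0\big\}.
\]

\begin{lemma}\label{majorant}
Let $V(f):=\max_{\x\in K}\sum_{\alpha\ne0}|f_\alpha\x^\alpha|$. Then

(1) $s(f,\g)\ge f(0)-V(f)$.

(2) $\frac12V(f)\le -s(-f,\g)-s(f,\g)\le2V(f)$.
\end{lemma}

\begin{proof}
(1) Fix $\varepsilon>0$, put $c_\alpha:=|f_\alpha|+\varepsilon$ for $0<|\alpha|\le d$, and let $a$ maximize $p:=\sum c_\alpha\x^\alpha$ on $K\cap[0,\infty)^n$. Since $p$ is strictly increasing in each variable, $g_j(a)=0$ for all $j$. Also, each $a_i$ is positive. Otherwise one could increase $p$ by raising $a_i$ to a small $\eta>0$ and lowering another coordinate of the same block by $O(\eta^d)$. Hence there are Lagrange multipliers $\lambda_j>0$ with
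\[
\sum_\alpha\alpha_ic_\alpha a^\alpha=d\lambda_ja_i^d\quad(i\in I_j).
\]
Summing over $i$ gives $\sum_j\lambda_j=\sum_\alpha\frac{|\alpha|}dc_\alpha a^\alpha$. Take $z_{\alpha,i}:=\alpha_i|f_\alpha|a^\alpha/(da_i^d)$. Then $\sum_{\alpha\in\Delta(f)}z_{\alpha,i}\le\lambda_j-|f_{d,i}|$ for $i\in I_j$, and $Q_\alpha=(|f_\alpha|a^\alpha/d)^{d-|\alpha|}$. So this point is feasible for the program (\ref{gp}) of $f-\sum\lambda_jg_j$, and
\[
s(f,\g)\ge f(0)-\sum_j\lambda_j-\sum_{\alpha\in\Delta(f)}\frac{d-|\alpha|}d|f_\alpha|a^\alpha\ge f(0)-p(a).
\]
Let $\varepsilon\to0$.

(2) The upper estimate follows from (1). The polynomial
\[
\tilde f:=f(0)+\sum_if_{d,i}x_i^d-\sum_{\alpha\in\Delta(f)}|f_\alpha|\x^\alpha
\]
leads to the same programs as $f$, so $s(f,\g)\le\tilde f$ on $K$, and likewise for $-f$. Let $a\in K\cap[0,\infty)^n$ attain $V(f)$. Evaluating both inequalities at $a$ shows that $-s(-f,\g)-s(f,\g)$ is at least the sum of $|f_\alpha|a^\alpha$ over $\Delta(f)\cup\Delta(-f)$. Now set $a_i$ to zero in the first inequality when $f_{d,i}>0$, and in the second when $f_{d,i}<0$. This shows that it is also at least $\sum_i|f_{d,i}|a_i^d$. These two sums add up to $V(f)$.
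\end{proof}

\begin{lemma}\label{dual}
Let $a\in[0,\infty)^n$, and let $\phi:\{0,1\}^n\to[-1,1]$ satisfy $\phi(0)=1$. Define a linear functional on $\mathbb{R}[\x]$ by $L(\x^\alpha):=\phi(\alpha\bmod2)\,a^\alpha$. If $L(h_j)\ge0$ for all $j$, then $s(f,\mathbf h)\le L(f)$.
\end{lemma}

\begin{proof}
We have $L(1)=1$ and $L((b\x^\alpha+c\x^\beta)^2)\ge(|b|a^\alpha-|c|a^\beta)^2\ge0$. So $G:=f-\sum\lambda_jh_j$ satisfies $G_{\gp}\le L(G)\le L(f)$ whenever all $\lambda_j\ge0$.
\end{proof}

Write $p\preceq q$ if $q-p$ is a sum of squares. For a form $F$ of degree $d$, let $\sqf F$ be the sum of the absolute values of the coefficients of its squarefree monomials.

\begin{lemma}\label{reduction}
Let $F$ be a nonzero form of degree $d$ in $N\le n$ variables, and suppose
\begin{equation}\label{cert}
\pm F\preceq\frac BN\,(y_1^d+\dots+y_N^d).
\end{equation}
Then $\RR(\g)\ge\sqf F/B$.
\end{lemma}

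\begin{proof}
Let $n_j:=|I_j\cap\{1,\dots,N\}|$. For $i\in I_j$ put $a_i:=n_j^{-1/d}$ if $i\le N$, and $a_i:=0$ otherwise. Then $a\in K$. Take $f:=F(x_1/a_1,\dots,x_N/a_N)$. Since
\[
\sum_{i\le N}(x_i/a_i)^d\preceq N-\sum_jn_jg_j,
\]
(\ref{cert}) gives $(\pm f)^{(d)}_{\sos,\g}\ge-B$. So the denominator of (\ref{R}) is at most $2B$.

Define $L_\pm$ as in Lemma \ref{dual}, with $\phi(\alpha)=\mp\sgn F_\alpha$ for $|\alpha|=d$ and $\phi(\alpha)=0$ for the other nonzero $\alpha\in\{0,1\}^n$. Then $L_\pm(g_j)=g_j(a)\ge0$. A monomial of degree $d$ with $d$ odd exponents is squarefree. Hence $L_\pm(f)=c\mp\sqf F$, where $c$ is the sum of the coefficients of the even monomials of $F$. Thus $s(f,\g)\le c-\sqf F$ and $s(-f,\g)\le-c-\sqf F$, and the numerator of (\ref{R}) is at least $2\sqf F$.
\end{proof}

\section{H\"older's inequality as a sum of squares}

For $1\times1$ matrices the next theorem is due to Hurwitz \cite{hur}. The proof adapts the reflection argument used for chessboard estimates \cite{fl}. What matters here is that the argument never raises the degree.

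\begin{thm}\label{holder}
Let $X_1,\dots,X_d$ be square matrices of the same size whose entries are real linear forms. Then
\[
\pm\tr(X_1\cdots X_d)\preceq\frac1d\sum_{p=1}^d\tr\big((X_pX_p^T)^k\big).
\]
\end{thm}

\begin{proof}
Since $X_1$ can be replaced by $-X_1$, it is enough to treat the plus sign. Consider words in the $2d$ formal letters $X_p,X_p^T$. The transpose of a word is obtained by reversing it and transposing each letter. For a word $w=Z_1\cdots Z_d$ put
\[
\Phi(w):=\frac1d\sum_{p=1}^d\tr\big((Z_pZ_p^T)^k\big)-\tr(Z_1\cdots Z_d).
\]
This form is unchanged by cyclic shifts of $w$. If $u,v$ are words of length $k$ then, because $\tr((ZZ^T)^k)=\tr((Z^TZ)^k)$,
\begin{equation}\label{fold}
\Phi(uv)=\tfrac12\Phi(uu^T)+\tfrac12\Phi(v^Tv)+\tfrac12\|u-v^T\|^2 .
\end{equation}
Here $\|\cdot\|^2$ denotes the sum of the squares of the entries.

Call a string of letters \emph{alternating} if each letter after the first is the transpose of its predecessor. Let $r(w)\in\{1,\dots,d\}$ be the greatest length of an alternating string in a cyclic shift of $w$. If $r(w)=d$, then $w=(ZZ^T)^k$ for some letter $Z$, and $\Phi(w)=0$. If $r(w)<d$, fix a cyclic shift $u_wv_w$ of $w$ whose first half $u_w$ ends in an alternating string of length $\min\{r(w),k\}$. Then
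\[
r(u_wu_w^T)\ge2\min\{r(w),k\}>r(w).
\]

Consider the Markov chain on words of length $d$ which stops when $r(w)=d$, and otherwise moves from $w$ to $u_wu_w^T$ or to $v_w^Tv_w$, each with probability $\frac12$. From any state it stops within $d$ steps with probability at least $2^{-d}$. Start it at $X_1\cdots X_d$. The expected number $\gamma_w$ of visits to a word $w$ with $r(w)<d$ is then finite. Iterating (\ref{fold}) and passing to the limit, we obtain
\[
\Phi(X_1\cdots X_d)=\frac12\sum_{r(w)<d}\gamma_w\,\|u_w-v_w^T\|^2 .
\]
This is a finite sum of squares.
\end{proof}

\section{The case of fixed $d$}

\begin{thm}\label{fixed} \

(1) $\RR(\g)\ge c_d\,n^{d/2-d/(d+2)}$, where $c_d>0$ depends only on $d$.

(2) There is an absolute constant $C$ such that $R(f,\g)\le C^d\,t^{(d-1)/(2d)}$ whenever $f$ has at most $t$ terms, and $\RR(\g)\le C^d(1+n/d)^{(d-1)/2}$.
\end{thm}

\begin{proof}
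(1) Let $\Gamma=\mathbb{F}_2^r$ and $D:=2^r$. Let $H:=((-1)^{u\cdot v})_{u,v\in\Gamma}$, so that $H=H^T$ and $H^2=DI$. Fix a nonempty set $S\subseteq\Gamma$ and put
\[
M:=D|S|,\qquad E:=\max_{s_1\in S}\#\{(s_2,\dots,s_d)\in S^{d-1}:s_1+\dots+s_d=0\}.
\]
Let $Y$ be the $D\times D$ matrix whose $(u,v)$ entry is a variable $y_{uv}$ if $u+v\in S$, and is zero otherwise. The $M$ variables $y_{uv}$ are all distinct. Take $d$ copies $Y_1,\dots,Y_d$ of $Y$ in disjoint sets of variables, and define
\begin{equation}\label{F}
F:=\tr(Y_1HY_2H\cdots Y_dH)=\sum_{u_1,v_1,\dots,u_d,v_d}\ \prod_{p=1}^d(Y_p)_{u_pv_p}H_{v_pu_{p+1}},
\end{equation}
where $u_{d+1}:=u_1$. This is a form in $N=dM$ variables. Every product of one variable from each $Y_p$ occurs with coefficient $\pm1$, so $\sqf F=M^d$.

Next we show that
\begin{equation}\label{walks}
\tr\big((YY^T)^k\big)\preceq E\sum_{u+v\in S}y_{uv}^d .
\end{equation}
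The left side is the sum of the products $y_{u_1v_1}y_{u_2v_1}y_{u_2v_2}\cdots y_{u_kv_k}y_{u_1v_k}$ over all closed walks $u_1,v_1,\dots,u_k,v_k,u_1$ with steps in $S$. By the $1\times1$ case of Theorem \ref{holder}, each product is $\preceq$ the average of the $d$-th powers of its $d$ factors. A walk having a given variable in a given position is determined by its other $d-1$ steps. So there are at most $E$ such walks, and (\ref{walks}) follows.

Apply Theorem \ref{holder} with $X_p=Y_pH$. Since $X_pX_p^T=DY_pY_p^T$, (\ref{walks}) shows that (\ref{cert}) holds with $B=D^kEM$. By Lemma \ref{reduction},
\begin{equation}\label{ratio}
\RR(\g)\ge\frac{\sqf F}B=\frac{D^{k-1}|S|^{d-1}}E\qquad\text{whenever } n\ge dD|S|.
\end{equation}

For $S$ we take the columns of the parity check matrix of a BCH code \cite{brc}. Let $q\ge2$ be a power of $2$, identify $\Gamma$ with the additive group of $\mathbb{F}_q^k$, and put
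\[
S:=\{(\theta,\theta^3,\dots,\theta^{d-1}):\theta\in\mathbb{F}_q,\ \theta\ne0\}.
\]
Suppose the elements of $S$ given by $\theta_1,\dots,\theta_d$ have sum zero. Let $T$ be the set of values occurring an odd number of times among the $\theta_p$. Then $\sum_{\theta\in T}\theta^j=0$ for all odd $j<d$. By squaring, the same holds for $j=1,\dots,d$. Since $|T|\le d$ and $0\notin T$, the Vandermonde determinant forces $T=\emptyset$. So the $\theta_p$ are equal in pairs, and $E\le(d-1)!!\,|S|^{k-1}$. Now (\ref{ratio}) gives
\[
\RR(\g)\ge\frac{q^{k(k-1)}(q-1)^k}{(d-1)!!}\qquad\text{whenever } n\ge dq^{k+1}.
\]
Take $q$ as large as possible and note that $\frac{k^2}{k+1}=\frac d2-\frac d{d+2}$. The values $n<d2^{k+1}$ are covered by $\RR(\g)\ge1$.

(2) We use two known inequalities. First, a polynomial of degree at most $d$ which is bounded by $1$ on $[-1,1]^n$ is bounded by $(1+\sqrt2)^d$ on the unit polydisc \cite{kli}. Second, if a complex form of degree $d$, in any number of variables, is bounded by $1$ on the unit polydisc, then its coefficients have $\ell_{2d/(d+1)}$-norm at most $C_0^d$, with $C_0$ absolute \cite[Theorem 1]{dfoos}. Homogenizing does not change the maximum modulus on the polydisc, so the second inequality applies to all polynomials of degree at most $d$.

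Let $\omega:=\max_Kf-\min_Kf$, let $a\in K$ attain $V(f)$, and put
\begin{equation}\label{P}
P(y):=f(a_1y_1,\dots,a_ny_n)-f(0).
\end{equation}
Then $|P|\le\omega$ on $[-1,1]^n$, and $V(f)$ is the $\ell_1$-norm of the coefficients of $P$. By H\"older's inequality, $V(f)\le t^{(d-1)/(2d)}C_0^d(1+\sqrt2)^d\omega$. The denominator of (\ref{R}) is at least $\omega$, so $R(f,\g)\le2V(f)/\omega$ by Lemma \ref{majorant}. This proves the first assertion. For the second take $t=\binom{n+d}d\le e^d(1+n/d)^d$ and enlarge $C$.
\end{proof}

\begin{exm}\label{example}
Take $S=\{0\}$, so that the $Y_p$ are diagonal, and consider $f=F$ on the hypercube of dimension $n=dD$. Lemmas \ref{majorant} and \ref{dual} give $s(f,\g)=-D^d$. On the other hand $f^{(d)}_{\sos,\g}=-D^{d/2+1}$. This is the exact minimum, attained at $-Y_1=Y_2=\dots=Y_d=I$. By symmetry, $R(f,\g)=(n/d)^{d/2-1}$.
\end{exm}

\begin{rem}\label{remarks} \

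(1) The usual way to obtain (\ref{cert}) is to write $F=\langle y^{\otimes k},Ay^{\otimes k}\rangle$ and use $\pm F\preceq\|A\|_{\mathrm{op}}(\sum y_i^2)^k$. This gives $B=N^k\|A\|_{\mathrm{op}}$. The absolute values of the entries of $A$ add up to at most $N^{3k/2}\|A\|_{\mathrm{op}}$, so $\sqf F/B\le N^{d/4}$, whatever $F$ and $A$ are. For $d=4,6,8,10$ this exponent is $1,\frac32,2,\frac52$. The exponent in Theorem \ref{fixed} (1) is $\frac43,\frac94,\frac{16}5,\frac{25}6$.

(2) The form (\ref{F}) has $M^d$ terms. So, for fixed $d$ and unrestricted $n$, the largest relative error of a polynomial with at most $t$ terms lies between constant multiples of $t^{1/2-1/(d+2)}$ and $t^{1/2-1/(2d)}$.

(3) Later methods use nonnegative circuit polynomials \cite{diw}, or multipliers which are sums of binomial squares \cite{am}. The functional $L$ of Lemma \ref{dual} is nonnegative on every nonnegative polynomial with at most one monomial which is not even, since its value there is an average of values at points $(\pm a_1,\dots,\pm a_n)$. Also, $L(\sigma g_j)=g_j(a)L(\sigma)$. So the lower estimates in Theorems \ref{fixed} and \ref{large} persist if $s(f,\g)$ is replaced by the supremum of the $r$ with $f-r=\sum_{j=0}^m\sigma_jg_j$, where the $\sigma_j$ are sums of binomial squares and nonnegative circuit polynomials of arbitrary degree.

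(4) With $S$ as in the proof, (\ref{F}) is an explicit $d$-linear form on $\ell_d^M\times\dots\times\ell_d^M$ with coefficients $\pm1$ and norm at most $D^kE=O(M^{d/2-2/(d+2)})$. The explicit estimate in \cite[Theorem 4.1]{pr} gives $O(M^{(d+1)/2-2/d})$ on this space. The optimal order $M^{(d-1)/2}$ is attained by random signs; see \cite{pr}.

(5) Suppose $\beta:\mathbb{R}^M\times\mathbb{R}^M\to\mathbb{R}^r$ is bilinear and $|\beta(x,y)|=|x||y|$. For $U$ orthogonal, $F:=\langle\beta(x,y),U\beta(z,w)\rangle$ satisfies $\pm F\preceq\frac14(|x|^4+|y|^4+|z|^4+|w|^4)$, and hence satisfies (\ref{cert}) with $B=M^2$. For Haar distributed $U$, each of its $M^4$ coefficients has mean absolute value at least $(3r)^{-1/2}$. So $\RR(\g)\ge M^2/\sqrt{3r}$ for $d=4$ and $n=4M$. Thus, if the exponent $\frac43$ is exact, every real composition formula needs $r\ge cM^{4/3}$ squares. This is more than the bound $cM^{6/5}$ proved in \cite{hwy} for integer formulas.
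\end{rem}

\section{The case of large $d$}

If $f$ is a form of degree $d$, dilating $K$ by a factor $\rho$ multiplies both bounds by $\rho^d$. So $R(f,\g)^{1/d}$ is the factor by which $K$ has to be shrunk before the geometric program returns as short an interval as the semidefinite program does on $K$.

\begin{thm}\label{large}
The following hold uniformly in the partition.

(1) If $n\to\infty$, $d/\log n\to\infty$ and $d/n\to0$, then $\RR(\g)^{1/d}\sim\sqrt{en/d}$. Equivalently, $\RR(\g)=\binom{n+d}d^{1/2}e^{o(d)}$.

(2) For $n\ge2$, the supremum of $\RR(\g)^{1/d}$ over all even $d$ lies between two positive absolute constant multiples of $\sqrt{n/\log n}$.
\end{thm}

The order in (2) is that of the reciprocal of the Bohr radius of the polydisc \cite{dfoos}.

\begin{proof}
We start with the lower estimates. To obtain the right constant we use the same variables in every factor. Let $H$ be a Hadamard matrix of order $D$, $d\le D\le n$. Let $Y:=\operatorname{diag}(y_1,\dots,y_D)$, and let $\Xi_p:=\operatorname{diag}(\xi_{p,1},\dots,\xi_{p,D})$, where the $\xi_{p,u}$ are independent uniform signs. By Theorem \ref{holder},
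\[
F:=\tr(Y\Xi_1H\,Y\Xi_2H\cdots Y\Xi_dH)
\]
satisfies (\ref{cert}) with $N=D$ and $B=D^{k+1}$. For $|A|=d$, the coefficient of $\prod_{u\in A}y_u$ in $F$ is $\sum_\pi\pm\prod_p\xi_{p,\pi(p)}$. The sum is over the bijections $\pi:\{1,\dots,d\}\to A$, and the signs $\pm$ come from $H$. By Lemma \ref{moment} below and Lemma \ref{reduction}, some choice of the $\xi_{p,u}$ gives
\[
\RR(\g)\ge\binom Dd\sqrt{d!}\,\binom{d+2}2^{-1/2}D^{-k-1}.
\]
Hadamard matrices exist in all orders $2^i12^j$, and $\log12/\log2$ is irrational, so we can take $D\sim n$. Using $\binom Dd\ge(D-d)^d/d!$ and Stirling's formula, we get
\[
\RR(\g)^{1/d}\ge(1-o(1))\,n^{-1/d}\sqrt{en/d}\qquad(d\to\infty,\ d/n\to0).
\]
This is the lower estimate in (1). Taking $d\sim\log n$, and using $\RR(\g)\ge1$ for small $n$, we get the lower estimate in (2).

For the upper estimate in (1), fix $0<\eta<1$. Let $\nu$ be the arcsine probability measure on $[-1,1]$ and put $\mu:=\frac{1-\eta}2(\delta_1+\delta_{-1})+\eta\nu$. Let $p_0=1,p_1,p_2,\dots$ be the orthonormal polynomials of $\mu$, and let $b_j$ be the $\ell_1$-norm of the coefficients of $p_j$. Then $b_0=1$ and $b_1^2\le1/(1-\eta)$. Since $\int p_j^2\,d\nu\le1/\eta$, the coefficients of $p_j$ in the basis of Chebyshev polynomials $T_i$ are bounded by $\sqrt{2/\eta}$. The coefficients of $T_i$ have $\ell_1$-norm at most $3^i$. Hence $b_j^2\le5\cdot9^j/\eta$.

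Let $f$, $\omega$ and $P$ be as in (\ref{P}), and expand $P=\sum_{|\alpha|\le d}c_\alpha\prod_ip_{\alpha_i}(y_i)$. Then $\sum c_\alpha^2\le\omega^2$ and $V(f)\le\sum|c_\alpha|\prod_ib_{\alpha_i}$. Put $z:=d/n$. For large $n$, the Cauchy--Schwarz inequality gives
\[
\frac{V(f)^2}{\omega^2}\le\sum_{|\alpha|\le d}\prod_ib_{\alpha_i}^2\le z^{-d}\Big(\sum_{j\ge0}b_j^2z^j\Big)^n\le\Big(\frac nd\Big)^d\exp\Big(\frac d{1-\eta}+O_\eta\Big(\frac{d^2}n\Big)\Big).
\]
Since $R(f,\g)\le2V(f)/\omega$, the upper limit of $\RR(\g)^{1/d}\sqrt{d/n}$ is at most $e^{1/(2-2\eta)}$. Let $\eta\to0$.

For the upper estimate in (2), use Theorem \ref{fixed} (2). If $d>n$ it gives $\RR(\g)^{1/d}\le2C$. If $d\le n$ it gives
\[
\RR(\g)^{1/d}\le C(2n/d)^{\frac12-\frac1{2d}}\le2C\sqrt{\frac n{d\,n^{1/d}}},
\]
and $d\,n^{1/d}\ge\log n$.
\end{proof}

The count in the following lemma is the classical one for the fourth moment of a random determinant \cite{nrr}.

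\begin{lemma}\label{moment}
Let $Z=\sum_\pi\pm\prod_{p=1}^d\xi_{p,\pi(p)}$, where $\pi$ runs over the permutations of $\{1,\dots,d\}$, the signs $\pm$ are fixed, and the $\xi_{p,u}$ are independent uniform signs. Then $\mathbb{E}|Z|\ge\sqrt{d!}\,\binom{d+2}2^{-1/2}$.
\end{lemma}

\begin{proof}
We have $\mathbb{E}Z^2=d!$. Also, $\mathbb{E}Z^4$ is at most the number of quadruples $(\pi_1,\dots,\pi_4)$ whose four values at each $p$ are equal in pairs. For such a quadruple, partition $\{1,\dots,d\}$ into sets $J_2,J_3,J_4$ so that, on $J_i$, $\pi_1=\pi_i$ and the other two permutations agree.

Let $p\in J_2$ and write $\pi_1(p)=\pi_3(p')$. If $p'\in J_3$ then $\pi_1(p')=\pi_1(p)$. If $p'\in J_4$ then $\pi_2(p')=\pi_2(p)$. Both are impossible, so $p'\in J_2$. Hence the four permutations map $J_2$ onto the same set. By symmetry the same holds for $J_3$ and $J_4$. The quadruple is therefore determined by $\pi_1$, the partition, and one permutation of each $J_i$. So
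\[
\mathbb{E}Z^4\le d!\sum_{a+b+c=d}\frac{d!}{a!\,b!\,c!}\,a!\,b!\,c!=(d!)^2\binom{d+2}2 .
\]
Finally, $\mathbb{E}|Z|\ge(\mathbb{E}Z^2)^{3/2}(\mathbb{E}Z^4)^{-1/2}$ by H\"older's inequality.
\end{proof}

\section{Variants of Theorem \ref{fixed}}

The experiments in \cite{gm} suggest that the relative error is smallest when $m=1$. In the worst case the partition hardly matters.

\begin{thm}\label{partition}
If $\g$ and $\g'$ come from two partitions of $\{1,\dots,n\}$, with the same $d$, then $\RR(\g)\le16\,\RR(\g')$.
\end{thm}

\begin{proof}
Let $f$ be given. We may assume $f(0)=0$. Let $\omega$ be any number larger than the denominator of $R(f,\g)$. There are $r,r'$ with $r+r'<\omega$, and constants $\lambda_j,\lambda_j'\ge0$, such that $\sum\lambda_jg_j\preceq r+f$ and $\sum\lambda_j'g_j\preceq r'-f$. Evaluating at $0$ gives $\sum\lambda_j\le r$ and $\sum\lambda'_j\le r'$. Choose $\mu_j>\lambda_j+\lambda_j'$ with $\sum\mu_j\le\omega$. Then
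\[
\pm f\preceq\omega+\sum_j\mu_j\sum_{i\in I_j}x_i^d .
\]
Let $a\in K$ have positive coordinates, and put $\nu_i:=\mu_ja_i^d$ for $i\in I_j$. For each block $I'_l$ of the second partition put $\kappa_l:=\sum_{i\in I'_l}\nu_i$, and put $b_i:=(\nu_i/\kappa_l)^{1/d}$ for $i\in I'_l$. Then $\sum\kappa_l\le\omega$ and $g'_l(b)=0$.

The polynomial $f':=f(a_1x_1/b_1,\dots,a_nx_n/b_n)$ satisfies $\pm f'\preceq\omega+\sum_l\kappa_l(1-g'_l)$. So the denominator of $R(f',\g')$ is at most $4\omega$. By Lemma \ref{majorant}, its numerator is at least $\frac12\sum|f'_\alpha|b^\alpha=\frac12\sum|f_\alpha|a^\alpha$. Taking the supremum over $a$ gives $\RR(\g')\ge V(f)/(8\omega)$. The numerator of $R(f,\g)$ is at most $2V(f)$, and the result follows on letting $\omega$ decrease.
\end{proof}

The bound $s(f,\g)$ depends on the description of $K$, so one can try to improve it by adding redundant inequalities. The proof of the next theorem is a union bound of the kind used for polyhedral approximations in \cite{erg}.

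\begin{thm}\label{redundant}
Let $\mathbf h=(g_1,\dots,g_m,h_1,\dots,h_r)$, $r\ge1$, where the $h_l$ have degree at most $d$ and are nonnegative on $K$. Define $\RR(\mathbf h)$ in the same way as $\RR(\g)$. Then
\[
\RR(\mathbf h)\ge c'_d\,(1+\log r)^{-d/2}\,n^{d/2-d/(d+2)},
\]
where $c'_d>0$ depends only on $d$.
\end{thm}

\begin{proof}
Put $\delta:=e^{-d-1}(1+\log r)^{-d/2}$. It is enough to show that $\RR(\mathbf h)\ge\delta\sqf F/B$ in the situation of Lemma \ref{reduction}. Let $a$ be as in the proof of that lemma. A polynomial $Z$ of degree at most $d$ in independent uniform signs satisfies $\|Z\|_2\le e^d\|Z\|_1$, and $\|Z\|_p\le(p-1)^{d/2}\|Z\|_2$ for $p\ge2$ \cite[Theorems 9.21 and 9.22]{od}.

For $\xi\in\{\pm1\}^n$ write $h_l(a_1\xi_1,\dots,a_n\xi_n)=\sum_{\alpha\in\{0,1\}^n}c_{l,\alpha}\xi^\alpha$. This function is nonnegative, so $(\sum_\alpha c_{l,\alpha}^2)^{1/2}\le e^dc_{l,0}$. Put
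\[
Z_l(\xi):=\sum_{\alpha\in\{0,1\}^n,\ |\alpha|=d}\sgn(F_\alpha)\,c_{l,\alpha}\,\xi^\alpha,\qquad p:=2+\log r .
\]
Then $e\|Z_l\|_p\le c_{l,0}/\delta$. By Markov's inequality, $\delta|Z_l|>c_{l,0}$ with probability at most $e^{-p}<1/r$. So we can fix $\xi$ with $\delta|Z_l(\xi)|\le c_{l,0}$ for all $l$.

Now repeat the proof of Lemma \ref{reduction} with $f:=F(\xi_1x_1/a_1,\dots,\xi_Nx_N/a_N)$ and $\phi(\alpha):=\mp\delta\sgn(F_\alpha)\xi^\alpha$ for $|\alpha|=d$. We have $L_\pm(h_l)=c_{l,0}\mp\delta Z_l(\xi)\ge0$, so Lemma \ref{dual} applies to $\mathbf h$. The numerator is at least $2\delta\sqf F$, and the denominator is still at most $2B$.
\end{proof}

Finally, let $\RR^{(\ell)}(\g)$ be defined like $\RR(\g)$, but with sums of squares of degree $\ell$ in the denominator of (\ref{R}). On the hypercube, degree $2d-2$ is enough to carry out the original argument of Bohnenblust and Hille.

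\begin{thm}\label{cube}
If $m=n$ and $\ell\ge2d-2$, then $\RR^{(\ell)}(\g)$ lies between two positive multiples of $n^{(d-1)/2}$, with constants depending only on $d$.
\end{thm}

\begin{proof}
The proof of Theorem \ref{fixed} (2) applies for every $\ell$. For the lower estimate we may assume $n\ge d$. Let $D$ be the largest power of $2$ with $dD\le n$. Take $H$ and the diagonal matrices $Y_p$ as in Example \ref{example}, and put $U:=H/\sqrt D$. With $\mathbf 1$ the vector of ones, let
\[
f:=\mathbf 1^TY_1HY_2\cdots HY_d\mathbf 1=D^{(d-1)/2}\,u^TUv,
\]
where $u:=Y_kU\cdots UY_1\mathbf 1$ and $v:=Y_{k+1}U\cdots UY_d\mathbf 1$. Lemma \ref{dual} gives $s(\pm f,\g)\le-D^d$.

Put $w_1:=\mathbf 1$ and $w_{p+1}:=UY_pw_p$. Since $U$ is orthogonal,
\[
D-|u|^2=\sum_{p=1}^k\sum_i\big(1-(Y_p)_{ii}^2\big)(w_p)_i^2 .
\]
Here $\deg(w_p)_i^2\le d-2$. Also $\frac1k(1-x^d)\preceq1-x^2$, because the difference is a nonnegative polynomial in one variable. So $D-|u|^2$ has a representation $\sum_{j=0}^m\sigma_jg_j$ of degree at most $2d-2$. The same is true of $D-|v|^2$. Since $\pm u^TUv\preceq\frac12(|u|^2+|v|^2)$, we get $(\pm f)^{(\ell)}_{\sos,\g}\ge-D^{(d+1)/2}$. Hence $\RR^{(\ell)}(\g)\ge D^{(d-1)/2}$.
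\end{proof}

\end{document}
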